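# A Short Proof of Universal Approximation with Unreliable Synapses

Claude

*Autonomous unpublished manuscript*

**We give a short proof of the main result of Maass and Natschläger (2000): three layers of spiking neurons with unreliable synapses can approximate every continuous function from $[0,1]^n$ to $[0,1]^m$ in a space-rate code. As in their analysis, each layer fires synchronously and synapses act independently. A constantly active pool supplies the bias. We give its synapses exponentially distributed amplitudes. All other synapses are merely rescaled, and may have any statistics with a bounded coefficient of variation. A variance bound and the Weierstrass theorem then replace both the Berry-Esseen theorem and the approximation theorem for multilayer perceptrons. For pools of size $N$, the sampling error is $O(N^{-1/2})$, and the systematic noise of the original argument does not arise.**

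## 1 Introduction

This article concerns the computational power of pools of spiking neurons whose synapses often fail to transmit. Maass and Natschläger (2000) studied such pools under a space-rate code, in which a number is represented by the fraction of a pool that fires in a short time window. Their central conclusion is that three layers of neurons with a common threshold can approximate any continuous function, with activity shared evenly within each pool. At 10 ms per synaptic stage, the computation takes 20 ms.

Their argument has the three steps listed in Table 1. The first and the last invoke substantial theorems. The second is heuristic: the variance of the membrane potential is replaced by a fitted function of its mean. The resulting error, which they call systematic noise, need not vanish for large pools. Their condition for removing it fails when a neuron receives both excitation and inhibition.

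**Table 1: Ingredients of the Two Arguments.**

| Task | Maass and Natschläger (2000) | Section 2 |
|---|---|---|
| Obtain a graded response | Berry-Esseen theorem | Tail of an exponential amplitude |
| Make it a function of the weighted sum | Least-squares fit of the variance | Variance of an average |
| Reach all continuous functions | Approximation theorem for multilayer perceptrons | Weierstrass theorem |

Both quoted theorems have accessible treatments. Vershynin (2026) presents two proofs of the Berry-Esseen theorem, one by Fourier analysis and one by Stein's method, each several pages long. The perceptron theorem goes back to Cybenko (1989) and Hornik, Stinchcombe, and White (1989). Monico (2024) proves an elementary version, but with three hidden layers. Related results for networks with random connections or random bit streams start from the perceptron theorem and take an activation function as given (Manita, Peletier, Portegies, Sanders, & Senen-Cerda, 2020; Wang et al., 2018).

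We show that a single choice makes all three steps unnecessary. If the bias of a neuron is exponentially distributed, its firing probability below threshold is an exponential function of its remaining input. Hidden pools then compute monomials in the variables $e^{\pm x_i}$, and an output pool computes the exponential of a polynomial in these variables.

The separate ingredients are known. Averaging a threshold over a random offset is the principle of dither (Roberts, 1962), and it underlies the population response of Wilson and Cowan (1972). Van Rossum, Turrigiano, and Nelson (2002) used noisy background input to pass graded rates through layers of spiking neurons. Manita et al. (2020) average over parallel unreliable connections, as we do. Obtaining density from exponentials is standard (Cotter, 1990; Pinkus, 1999), and the identity in section 2.3 comes from Gaver and Lewis (1980). Our contribution is to combine them into a complete proof for this model.

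Section 2 contains the model, the theorem, and the entire proof. In section 3 we add that the exponential distribution is not essential.

## 2 Approximation in a Space-Rate Code

**2.1 The Model and the Result.** We use the mathematical model of sections 2.1 and 2.2 of Maass and Natschläger (2000). A pool consists of $N$ neurons, all excitatory or all inhibitory. Its *activity* is the fraction of them that fire. Pools are arranged in layers that fire one after another.

A spike of neuron $u$ adds a random amount $h_{vu}$ to the potential of a neuron $v$ in the next layer. With probability $1-r_{vu}$ the synapse fails, and $h_{vu}=0$. Otherwise $h_{vu}$ has a density $\phi_{vu}$ and the sign of the pool of $u$. The $h_{vu}$ are independent of each other and of the input spikes. A neuron fires if and only if its potential is at least $\theta$, where $\theta>0$ is the same for all neurons.

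An input $x\in[0,1]^n$ is presented by pools $U_1,\dots,U_n$ whose activities $z_i$ satisfy $\mathrm E|z_i-x_i|\le N^{-1/2}$. This holds if exactly $\lfloor Nx_i\rfloor$ neurons fire, and also if each fires independently with probability $x_i$.

The bias comes from an excitatory *constant pool* $U_0$, all of whose neurons fire at every stage. Such a source is needed in any version of the result, since otherwise the input $x=0$ leaves the whole network silent. We call synapses from a constant pool *background synapses* and all others *signal synapses*.

The original result asserts that suitable synapses exist. We need less freedom than that. The signal synapses may be prescribed individually, provided that the normalized responses $X_{vu}=h_{vu}/\mathrm E h_{vu}$ satisfy

$$
\operatorname{Var}X_{vu}\le C^2 \tag{2.1}
$$

for some constant $C$. We choose only their amplitude scales, with scale 0 meaning no connection.

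**Theorem.** *Let $f:[0,1]^n\to[0,1]^m$ be continuous and let $\varepsilon>0$. Fix $\theta$, $C$, the signs of the input pools, and $q\in(0,1)$. There are a three-layer arrangement of pools with one constant pool, a function $F$ with $|F_j-f_j|\le\varepsilon$ for all $j$, and a constant $K$ with the following property.*

*For any $N$, take signal synapses satisfying equation 2.1, and background synapses with failure probability $q$ and exponential amplitudes. Their amplitudes can be scaled so that the output activities $y_1,\dots,y_m$ satisfy*

$$
\mathrm E\,|y_j-F_j(x)|\le K/\sqrt N\qquad\text{for all } x\in[0,1]^n \text{ and all } j. \tag{2.2}
$$

*Moreover, any two neurons in the same hidden or output pool have firing probabilities within $K/\sqrt N$ of each other.*

By Markov's inequality, for every input $x$ all outputs are then within $2\varepsilon$ of their targets $f_j(x)$ with probability at least $1-mK/(\varepsilon\sqrt N)$.

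**2.2 Graded Response from a Variance Bound.** Consider a pool $V$ with activity $y$, driven by pools of the preceding layer with activities $z_1,\dots,z_p$. Choose *weights* $w_1,\dots,w_p$, each zero or of the sign of its pool, and an *offset* $b>0$.

Scale each synapse from the $i$th pool so that $h_{vu}=(\theta/b)(w_i/N)X_{vu}$, and write the total background input of $v$ as $(\theta/b)Z_v$. Then $v$ fires if and only if

$$
Z_v+S_v-b\ge0,\qquad\text{where}\quad S_v=\sum_{i=1}^p\frac{w_i}{N}\sum_{\substack{u\text{ in pool }i\\ u\text{ fires}}}X_{vu}.
$$

**Lemma.** *Let $\sigma$ have Lipschitz constant $L$, and suppose that*

$$
|\mathrm P\{Z_v+t\ge0\}-\sigma(t)|\le\eta\qquad\text{for all }t\in\mathbb R,\ v\in V. \tag{2.3}
$$

*Then for every $\xi\in\mathbb R^p$ and $v\in V$, both $\mathrm E|y-\sigma(w\cdot\xi-b)|$ and $|\mathrm P\{v\text{ fires}\}-\sigma(w\cdot\xi-b)|$ are at most*

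$$
\eta+\frac{LC\|w\|_2+1/2}{\sqrt N}+L\sum_i|w_i|\,\mathrm E|z_i-\xi_i|. \tag{2.4}
$$

*Proof.* Condition on the set of presynaptic neurons that fire. Then $S_v$ has mean $w\cdot z$ and variance at most $C^2\|w\|_2^2/N$. Its mean distance from $w\cdot z$ is therefore at most $C\|w\|_2/\sqrt N$. Since $Z_v$ is independent of $S_v$, we may apply equation 2.3 with $t=S_v-b$ and average over $S_v$. The conditional firing probability $\pi_v$ thus satisfies

$$
|\pi_v-\sigma(w\cdot\xi-b)|\le\eta+\frac{LC\|w\|_2}{\sqrt N}+L\sum_i|w_i|\,|z_i-\xi_i|.
$$

Different neurons of $V$ use different synapses, so they fire independently under this conditioning. Hence $y$ has conditional mean $N^{-1}\sum_v\pi_v$ and conditional standard deviation at most $1/(2\sqrt N)$. Averaging over the presynaptic spikes gives both claims. ∎

**2.3 An Exponential Response.** For the rest of section 2, let

$$
\sigma(t)=\min(1,e^t),
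$$

which has Lipschitz constant 1. Let $Y$ be the response of a synapse that fails with probability $q$ and otherwise has an exponential amplitude of mean 1. Then $\mathrm P\{Y+t\ge0\}$ equals 1 for $t\ge0$ and $(1-q)e^t$ for $t<0$. One such synapse therefore gives equation 2.3 with $\eta=q$.

Using all $N$ background synapses of $v$ makes this error small. Scale them so that $Z_v=\sum_{l=0}^{N-1}q^lY_l$, with independent copies $Y_l$ of $Y$. For $s\ge0$ we have $\mathrm Ee^{-sY}=q+(1-q)/(1+s)=(1+qs)/(1+s)$, and so

$$
\mathrm Ee^{-sZ_v}=\prod_{l=0}^{N-1}\frac{1+q^{l+1}s}{1+q^ls}=\frac{1+q^Ns}{1+s}.
$$

Thus $Z_v$ is distributed like $Y$ with $q^N$ in place of $q$. Equation 2.3 holds with $\eta=q^N=O(N^{-1/2})$.

**2.4 Three Layers Suffice.** We can now prove the theorem. Let $s_i=\pm1$ be the sign of the input pool $U_i$. The map $x\mapsto(e^{s_1x_1},\dots,e^{s_nx_n})$ is a homeomorphism from the cube onto a box. By the Weierstrass theorem, every continuous function on a box is a uniform limit of polynomials.¹ Hence there are a finite set $\Lambda$ of integer vectors $k$ with all $s_ik_i\ge0$, and real numbers $c_{jk}$, such that

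$$
G_j(x)=\sum_{k\in\Lambda}c_{jk}e^{k\cdot x}\qquad\text{satisfies}\qquad
\bigl|G_j(x)-1-\log\bigl(f_j(x)+\varepsilon/2\bigr)\bigr|\le\varepsilon/2
$$

for all $x$ and $j$. Put $F_j=\sigma(G_j-1)$. By the Lipschitz property, $F_j$ is within $\varepsilon/2$ of $\min(1,f_j+\varepsilon/2)$, and so within $\varepsilon$ of $f_j$.

*Hidden layer.* Choose $B>0$ with $k\cdot x\le B$ for all $k\in\Lambda$ and $x\in[0,1]^n$. For each $k$, create one excitatory and one inhibitory pool, both with weights $w=k$ from the input pools and offset $B$. By the lemma with $\xi=x$, each has an activity within mean distance $O(N^{-1/2})$ of

$$
\sigma(k\cdot x-B)=e^{k\cdot x-B}.
$$

*Output layer.* Give the $j$th output pool offset 1. For each $k$, connect it with weight $e^Bc_{jk}$ to whichever of the two hidden pools has the sign of $c_{jk}$. By the lemma with $\xi_k=e^{k\cdot x-B}$, its activity is within mean distance $O(N^{-1/2})$ of

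$$
\sigma\Bigl(\sum_{k\in\Lambda}e^Bc_{jk}\,e^{k\cdot x-B}-1\Bigr)=F_j(x).
$$

The implied constants depend only on $C$, $q$, and the weights, which were chosen independently of $N$ and $x$. This proves equation 2.2. In both layers, the lemma also places every individual firing probability within $O(N^{-1/2})$ of the displayed value, which proves the last assertion. ∎

¹ Bernstein's proof of this theorem is again a variance bound. Rescale the box to $[0,1]^n$, and let $T_1,\dots,T_n$ be independent, with $T_i$ binomial with parameters $d$ and $t_i$. Then $\mathrm E\,g(T_1/d,\dots,T_n/d)$ is a polynomial in $t$. For continuous $g$ it tends to $g(t)$ uniformly as $d\to\infty$, because $g$ is uniformly continuous and $\operatorname{Var}(T_i/d)\le1/(4d)$.

## 3 Other Background Synapses

The model allows any amplitude densities, so section 2 establishes the approximation result in full. One may also ask what happens when the background synapses are prescribed, so that only amplitude scales can be chosen anywhere in the network.

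**Proposition.** *Allow up to three constant pools. The theorem remains true, with $K/\sqrt N$ replaced by a quantity that tends to 0 uniformly in $x$, for either of the following kinds of background synapses.*

*(a) Up to scale, they share an arbitrary positive release probability and an arbitrary amplitude density with finite mean.*

*(b) Their distributions differ arbitrarily, provided that their responses, normalized to mean 1, have uniformly bounded third moments and variances uniformly bounded away from 0.*

The proof is in the appendix. Case (b) is the only place in this article where a central limit theorem is used. In that case the response of a pool converges to a normal distribution function of its weighted input, for weights of either sign.

## 4 Discussion

We have derived universal approximation in a space-rate code from one variance estimate, applied to two layers. The systematic noise disappears because the fluctuations that depend on the input shrink like $N^{-1/2}$, while those that shape the response do not depend on the input. All randomness beyond that of the input is still synaptic, all thresholds are equal, and the neurons of a hidden or output pool are about equally likely to fire.

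The networks we construct differ from those simulated by Maass and Natschläger (2000), in which the signal synapses themselves shape the response. For predicting the behavior of such a given network, the Berry-Esseen inequality that they quote remains useful, and we have not reproved it. Like their approximation result, ours concerns the synchronous model and does not promise small pools: the constant $K$ can be very large. We have not treated their separate results on time series and learning.

## Appendix

**A.1 General Response Functions.** Suppose that equation 2.3 holds for some continuous distribution function $\sigma$, with $\eta\to0$ as $N\to\infty$. We show that the conclusion of the proposition follows. Sections A.2 and A.3 verify this hypothesis in the two cases.

Use an extra excitatory constant pool as an ordinary presynaptic pool in the lemma, with weight $w_0\ge0$. Then $w_0-b$ can be any real number $\beta$.² The function $\sigma$ is uniformly continuous, so it is a uniform limit of Lipschitz functions. Applying the lemma to these shows that the activity of a pool converges in mean to $\sigma(w\cdot\xi+\beta)$ whenever the presynaptic activities converge in mean to $\xi$. Its firing probabilities have the same limit, and uniformity in $x$ is preserved.

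It therefore suffices to approximate $f_j$ by $\sigma(G)$, where $G$ lies in the span $\mathcal H$ of the constants and the functions $\sigma(M(k\cdot x-t))$ with $M>0$, $t\in\mathbb R$, and all $s_ik_i\ge0$.

The space $\mathcal H$ is dense by the usual staircase argument (compare Hornik et al., 1989). Cover the range of $k\cdot x$ by an equally spaced grid $t_0<\dots<t_R$ on which all increments $d_l=e^{t_l}-e^{t_{l-1}}$ are at most $\delta$. On $[t_0,t_R]$, the function

$$
e^{t_0}+\sum_{l=1}^R d_l\,\mathbf 1\{t\ge t_l\}
$$

is within $\delta$ of $e^t$. Replace each indicator by $\sigma(M(t-t_l))$. At most one grid point is closer to $t$ than half the spacing, and its term changes by at most $\delta$. For large $M$, the other terms together change by at most $\delta$, uniformly in $t$. So $e^{k\cdot x}$ lies in the uniform closure of $\mathcal H$. By the Weierstrass theorem, every continuous function does too.

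Finally, $\psi=\sigma+(\varepsilon/2)\tanh$ is an increasing homeomorphism from $\mathbb R$ onto $(-\varepsilon/2,1+\varepsilon/2)$. Hence $g=\psi^{-1}\circ f_j$ is continuous and $|\sigma(g)-f_j|\le\varepsilon/2$. Any $G\in\mathcal H$ close enough to $g$ satisfies $|\sigma(G)-f_j|\le\varepsilon$.

² In case (a), the synapses of this extra pool may have infinite variance. The proof of the lemma uses their variance only to bound $\mathrm E|N^{-1}\sum_uX_{vu}-1|$, which still tends to 0. To see this, truncate the identically distributed $X_{vu}$ at a large level. The variance bound handles the truncated parts, and the remainders have arbitrarily small mean.

**A.2 A Common Distribution.** In case (a), let $Y_0,Y_1,\dots$ be independent copies of the given synaptic response. Scale the synapses from $U_0$ so that $Z_v$ is distributed as $\sum_{l<N}2^{-l}Y_l$. The series $Z=\sum_{l\ge0}2^{-l}Y_l$ has finite mean, so it converges almost surely.

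For each $l$ and $t$ we have $\mathrm P\{Y_l\ne0,\ Z=t\}=0$, because the nonzero part of $Y_l$ has a density and $Y_l$ is independent of the other terms. Almost surely some $Y_l$ is nonzero, so $Z$ has no atoms. Thus $\sigma(t)=\mathrm P\{-Z\le t\}$ is continuous. The distribution functions of $-Z_v$ converge to $\sigma$ pointwise, and hence uniformly, since they are monotone and $\sigma$ is a continuous distribution function.

**A.3 Individual Distributions.** In case (b), let $X_{vl}$ and $X'_{vl}$ be the normalized responses of the synapses onto $v$ from $U_0$ and from an inhibitory constant pool. Scale them so that

$$
Z_v=\alpha_v\sum_{l=0}^{N-1}(X_{vl}-X'_{vl})
$$

has variance 1. The lower bound on the variances gives $\alpha_v=O(N^{-1/2})$. The third absolute moments of the summands therefore add up to $O(N^{-1/2})$, uniformly in $v$.

Lyapunov's theorem (Billingsley, 1995, theorem 27.3) states that sums of independent centered variables with total variance 1 converge in distribution to the standard normal law if the sum of their third absolute moments tends to 0. As in section A.2, the distribution functions then converge uniformly. Applying this to the worst neuron $v$ for each $N$ gives equation 2.3 with $\eta\to0$ and $\sigma$ the standard normal distribution function.
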